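# The Value of Synthetic Landmarks in Low-Rank Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection methods evaluate an expensive loss at a few landmarks and use the answers to choose a weighted subset whose loss matches that of the whole dataset. Cohen-Addad et al. [2026] gave two such methods for data near a $k$-dimensional subspace. One takes singular vectors as landmarks, the other takes data points, and both come with the same guarantee. We ask whether landmarks outside the dataset can do better.

We determine the cost of both options, up to constant factors, when the loss is comparable to the $z$-th power of an unknown seminorm, $z>1$, and $1/\varepsilon$ is at most polynomial in $k$. Let $\rho=k^{z/2}+k\varepsilon^2$. Relative error $\varepsilon$, plus $\varepsilon$ times the low-rank approximation cost, takes $\Theta(\rho/\varepsilon^2)$ evaluations at data points but only $\Theta(\rho^{1-1/z}/\varepsilon^2)$ evaluations at arbitrary points. For squared norms this is $k/\varepsilon^2$ against $\sqrt k/\varepsilon^2$, so the landmarks can be too few to span the data. Up to logarithmic factors, the same bounds hold for all even convex losses of polynomial growth.

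## 1 Introduction

The natural way to choose a subset that represents the loss of a dataset is to sample points in proportion to their losses. This requires running the model on every point, which is the expense that data selection is meant to avoid. Sener and Savarese [SS18] therefore selected points from the geometry of a cheap embedding. Axiotis et al. [ACH+24] added loss evaluations at $k$ cluster centers, and showed that $O(1/\varepsilon^2)$ sampled points then give relative error $\varepsilon$ plus a multiple of the clustering cost.

Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou [CKM+26] replaced clusters by a $k$-dimensional subspace. They evaluate the loss $\ell$ at a basis $v_1,\dots,v_k$ and score a point with coordinates $\alpha$ through $\sum_i\alpha_i^2\ell(v_i)$. We call such evaluation points *landmarks*. In their first theorem the landmarks are singular vectors, which are *synthetic*: they need not belong to the dataset. In their second theorem the landmarks are data points. The two bounds coincide, which suggests a question:

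> How many loss evaluations are saved by allowing landmarks outside the dataset?

The bounds of [CKM+26] cannot settle this. Both contain an error term proportional to $\varepsilon k|D|\max\ell$, which can exceed the total loss once $\varepsilon\gg1/k$. We ask for the guarantee without this term and find its optimal cost in both models. The saving turns out to be polynomial. It is achieved by random sums of data points, and it cannot be achieved by singular vectors.

## 2 Methodology and Contributions

Let $D=\{x_1,\dots,x_n\}\subset\mathbb R^d$, and let $V$ be a known subspace of dimension at most $k$, where $k\ge2$. Write $x=v(x)+r(x)$ with $v(x)\in V$ and $r(x)\perp V$. For a loss $\ell:\mathbb R^d\to[0,\infty)$, put
$$L=\sum_{x\in D}\ell(x),\qquad \Phi=\sum_{x\in D}\|r(x)\|_2^2 .$$
If $V$ is the top singular subspace, then $\Phi$ is the optimal rank-$k$ cost $\Phi_k(D)$.

**Assumption 2.1.** There are known constants $z,\kappa\ge1$, an unknown $\lambda\ge0$ and an unknown seminorm $N$ on $V$ such that:

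1. for $x\in D$, $\ \ell(x)\le\kappa\,\ell(v(x))+\lambda\|r(x)\|_2^2$ and $\ell(v(x))\le\kappa\,\ell(x)+\lambda\|r(x)\|_2^2$;
2. for $y\in V$, $\ N(y)^z\le\ell(y)\le\kappa N(y)^z$.

**Interpretation of the assumption.** With $\kappa=1$, part 1 is the first inequality assumed in [CKM+26]. Part 2 is a basis-free counterpart of their second inequality. For $z=2$ it implies that inequality on the unit ball, in every orthonormal basis (Appendix B). It covers the error of a linear predictor measured in any norm, with the label included in the embedding. It also covers losses that require solving a convex program, such as transportation cost.

We seek a subset $S\subseteq D$ with nonnegative weights $w$ such that, with probability at least $0.9$,
$$\Big|\sum_{x\in D}\ell(x)-\sum_{x\in S}w(x)\ell(x)\Big|\le\varepsilon\,(L+\lambda\Phi).\tag{1}$$
The *cost* of an algorithm is the number of points that it evaluates or selects. Throughout, $0<\varepsilon<1$ and
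$$\rho=k^{z/2}+k\varepsilon^2 .$$
Hidden constants depend only on $z$, $\kappa$ and an arbitrary fixed $A>0$.

**Theorem 2.2 (Coreset Guarantee with Synthetic Landmarks).** Suppose Assumption 2.1 holds and $\varepsilon\ge k^{-A}$. There is an algorithm achieving (1) with $|S|=O(1/\varepsilon^2)$ at cost $O(\rho^{1-1/z}/\varepsilon^2)$ if $z>1$, and $O(\varepsilon^{-2}\log^2k)$ if $z=1$.

For $z\ge2$, it evaluates one batch of landmarks, followed by $O(1/\varepsilon^2)$ data points and their projections. For $z<2$, it does this twice.

**Theorem 2.3 (Coreset Guarantee with Data Landmarks).** Under Assumption 2.1, there is an algorithm that evaluates only data points and achieves (1) with $|S|=O(1/\varepsilon^2)$ at cost $O(\rho/\varepsilon^2)$.

A single construction shows that both bounds are optimal, apart from the logarithms at $z=1$.

**Theorem 2.4 (Lower Bound).** There is a constant $\varepsilon_0>0$ such that, for all large $k$ and $k^{-A}\le\varepsilon\le\varepsilon_0$, some dataset of unit vectors of rank at most $k$ has the following property. Suppose an adaptive algorithm uses at most $q$ arbitrary points and $q'$ data points, and achieves (1) for every loss satisfying Assumption 2.1 with $\kappa=1$ and $\lambda=0$. Then
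$$\rho^{1/z}q+q'=\Omega(\rho/\varepsilon^2).$$
This holds even if each evaluation also returns a subgradient.

| Cost | $z=1$ | $1<z<2$ | $z\ge2$ |
|---|---|---|---|
| Sensitivity sampling (known) | $O(k/\varepsilon^2)$ | $O(k/\varepsilon^2)$ | $O(k^{z/2}/\varepsilon^2)$ |
| Data landmarks | $\Theta(k+\sqrt k/\varepsilon^2)$ | $\Theta(k+k^{z/2}/\varepsilon^2)$ | $\Theta(k^{z/2}/\varepsilon^2)$ |
| Synthetic landmarks | $\tilde\Theta(1/\varepsilon^2)$ | $\Theta\big(k^{1-1/z}/\varepsilon^{2/z}+k^{(z-1)/2}/\varepsilon^2\big)$ | $\Theta(k^{(z-1)/2}/\varepsilon^2)$ |

Our algorithm departs from [CKM+26] in two ways. Its landmarks depend on individual data points, and for $z<2$ it uses a second batch. Both departures are necessary.

**Theorem 2.5 (Restricted Landmarks).** Let $k$ be large. Consider algorithms that achieve (1) under Assumption 2.1 by evaluating one batch of $q$ arbitrary landmarks and then using $q'$ data points. The following hold already when $D\subset V$.

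(a) Let $z=2$ and $\varepsilon=\varepsilon_0$. If the landmarks are computed from $D^\top D$ alone and $q=e^{o(\sqrt k)}$, then $q'=\Omega(k)$.

(b) Let $1<z<2$ and $k^{-A}\le\varepsilon\le\varepsilon_0$. If $q'=O(1/\varepsilon^2)$, then $q=\Omega\big((k/\log k)^{1-1/z}/\varepsilon^2\big)$.

Since $1-1/z>(z-1)/2$ for $1<z<2$, the second batch gives a polynomial saving when $\varepsilon$ is polynomially small.

Finally, homogeneity can be dropped. Say that $\varphi:V\to[0,\infty)$ has *growth $z$* if it is even and convex, $\varphi(0)=0$, and $\varphi(ty)\le t^z\varphi(y)$ for all $t\ge1$. The Huber loss and the sparse coding loss have growth $2$.

**Theorem 2.6 (Convex Losses).** Replace $N^z$ in Assumption 2.1 by an unknown function of growth $z\ge1$. For every $\varepsilon$, guarantee (1) is achievable at cost $\rho\,\varepsilon^{-2}\log^{O(1)}n$ with data landmarks, and at cost $\rho^{1-1/z}\varepsilon^{-2}\log^{O(1)}n$ with synthetic landmarks.

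## 3 Related Works

**Data selection and sensitivity sampling.** Our objective and cost model come from [ACH+24, CKM+26]. Active testing [KFGR21] studies the same estimation problem with learned proposal distributions. The first row of the table follows from sensitivity sampling [LS10] with Lewis weights [Lew78, CP15]. Theorem 2.3 improves it for every $z<2$. Theorem 2.4 shows that for $z\ge2$ no adaptive use of data points improves it.

**Special losses and datasets.** For an exactly quadratic loss, trace estimation [Hut89] finds the total from $O(1/\varepsilon^2)$ synthetic evaluations. The sum of all distances among $k$ points of a metric space can be estimated from $O(k+1/\varepsilon^2)$ distances [CCK15]. By Theorem 2.4, the first bound does not extend to general squared norms, and the second does not extend to general datasets of rank $k$.

**Sketching.** The closest algorithmic work is precision sampling [AKO11], whose Theorem 4.5 sketches sums of powers of norms in any Banach space. Combining it with Lewis weights would give $k^{(1-1/z)\max(1,z/2)}\,\mathrm{poly}(\varepsilon^{-1}\log k)$ synthetic evaluations. For constant $\varepsilon$, this already has the right exponent of $k$.

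Our Algorithm 1 is a sharpened form of that method. It uses the random scaling of [AKO11], the hashing of [CCF02, CM05], and the reduction from exact sampling to heavy hitters of [CPW20]. Our contributions are the lower bounds, the optimal joint dependence on $k$ and $\varepsilon$ without logarithms, the scores learned for $z<2$, and the extension to convex losses. By Theorem 2.5(b), no single sketch matches the learned scores.

**Other tools.** We use the barrier method of [BSS12], randomized as in [CP19], and the uniform sampling and halving idea of [CLM+15]. The lower bound uses the incoherent vectors of [DeV07] and the classical device of hiding linear functions under a maximum [NY83].

## 4 Preliminaries

Write $a_i=v(x_i)$, $R_i=\|r(x_i)\|_2^2$, $g_i=\ell(a_i)$ and $G=\sum_ig_i$. Then $G\le\kappa L+\lambda\Phi$. An index with $a_i=0$ has $g_i=0$, and we ignore it except when sampling by $R_i$.

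**Fact 4.1 (Lewis position [Lew78, CP15]).** There are a positive probability vector $\mu$ and an inner product on the span of the $a_i$ such that the vectors $u_i=\mu_i^{-1/z}a_i$ satisfy $\|u_i\|^2\le k$ and $\sum_i\mu_iu_iu_i^\top=I$.

A *priority sample* of size $s\ge2$ from values $f_i\ge0$ is defined as follows. Draw independent uniform $\xi_i\in(0,1)$. Let $\tau$ be the $(s+1)$-st largest ratio $f_i/\xi_i$, or $0$ if there is none. Set $W_i=\max(1,\tau/f_i)$ if $f_i/\xi_i>\tau$, and $W_i=0$ otherwise.

**Fact 4.2 ([DLT07]; [DFM+24, Fact 1 and Claims 3, 5]).** For any real $c_i$, the sum $\sum_ic_iW_if_i$ has mean $\sum_ic_if_i$ and variance at most $\frac1{s-1}\big(\sum_if_i\big)\big(\sum_ic_i^2f_i\big)$.

**Fact 4.3 (Lower barrier [BSS12, Lemma 3.4 and proof of Lemma 3.5]).** Let $\sum_iy_iy_i^\top=I$. Call a pair $(Q,b)$ *safe* if $Q\succ bI$ and $\operatorname{tr}(Q-bI)^{-1}\le1/2$. For every safe pair there are explicit reals $\psi_i$ with $\sum_i\psi_i\ge1/2$ such that $(Q+y_iy_i^\top/\psi_i,\ b+1)$ is safe whenever $\psi_i>0$.

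## 5 Problem Definition

### 5.1 Batch Data Selection and Loss Envelopes

The algorithm knows $D$ and $V$, and accesses $\ell$ only by evaluation. A *batch* is a set of points fixed before any of their losses is seen. Computation that does not involve $\ell$ is free.

The score of [CKM+26] bounds the loss of each point by a linear function of the landmark losses. We isolate the properties that we need from such a bound.

**Definition 5.1.** A *$\Lambda$-envelope* is a random object, built without evaluating $\ell$, that consists of:

- a positive probability vector $\mu$ on the data;
- at most $\Lambda k$ data indices $j_l$, with weights $t_l>0$;
- coefficients $0\le c_{il}\le\Lambda k^{\max(1,z/2)}$.

For $f\in\mathbb R^n_{\ge0}$, write $\Gamma[f]=\sum_lt_lf_{j_l}$ and $\phi_i[f]=\sum_lc_{il}t_lf_{j_l}$. We require
$$g_i\le\Lambda\mu_i\phi_i[g]\quad\text{for all }i,\tag{2}$$
and, for every fixed $f\ge0$,
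$$\mathbb E\,\Gamma[f]\le\Lambda\|f\|_1,\qquad\mathbb E\sum_i\mu_i\phi_i[f]\le\Lambda k^{z/2}\|f\|_1.\tag{3}$$

For $z<2$ we construct an envelope with constant $\Lambda$. It rests on the following consequence of Jensen's inequality:
$$N\Big(\sum_j\alpha_jv_j\Big)^z\le\sum_j|\alpha_j|^{2-z}N(v_j)^z\qquad\text{whenever }\|\alpha\|_2\le1.$$
Thus the exponent $2$ in the score of [CKM+26] becomes $2-z$. The coefficients are small on average, which improves on Lewis weights. They are also bounded, so a small sample of the landmarks estimates the large scores well.

### 5.2 Algorithm: Pooled Priority Sampling

By the triangle inequality, a vector of large norm remains visible when it is added to vectors of small total norm. One evaluation at a sum can therefore screen many points. Algorithm 1 uses this to recover an exact priority sample without evaluating most of its input. Below, $C$ is a sufficiently large constant.

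**Algorithm 1: Pooled Priority Sampling**

*Input:* $s\ge1000$, $K\ge2$, and at most $Ks$ items $(\omega_i,y_i)\in(0,\infty)\times V$ with unknown values $f_i=\omega_i\ell(y_i)$.

1. Draw independent uniform $\xi_i\in(0,1)$, and set $b_i=(\omega_i/\xi_i)^{1/z}y_i$.
2. If $z>1$, set $B=CsK^{1-1/z}$ and $T=C\log(Ks)/\log K$. If $z=1$, set $B=Cs\log K$ and $T=C\log(Ks)$. Round both up to odd integers.
3. In each of $T$ independent tables, place every item in one of $B$ buckets, independently and uniformly. Evaluate $\ell$ at the sum of the $b_i$ in each bucket.
4. Score each item by the median of its $T$ bucket losses. The $Cs$ items of highest score are the *candidates*.
5. Evaluate $\ell(y_i)$ for the candidates. Return their priority sample of size $s$, using the same $\xi_i$.

**Algorithm 2: Data Selection with Synthetic Landmarks**

Set $s=\lceil C/\varepsilon^2\rceil$, $M=\lceil\Lambda^3\rho s\rceil$ and $K=2\Lambda^3\rho$. Here $\Lambda=1$ for $z\ge2$ and $\Lambda=4\kappa$ for $z<2$.

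1. If $z\ge2$, let $\pi$ be the vector $\mu$ of Fact 4.1 and go to step 4.
2. Build a $\Lambda$-envelope. Run Algorithm 1 on the items $(t_l,a_{j_l})$, obtaining weights $W_l$.
3. Set $\hat\phi_i=\sum_lc_{il}W_lt_lg_{j_l}$ and $Z=\sum_i\mu_i\hat\phi_i$. Set $\pi_i=\frac12\mu_i(1+\hat\phi_i/Z)$, or $\pi=\mu$ if $Z=0$.
4. Draw $M$ independent indices from $\pi$. Run Algorithm 1 on the corresponding items $(1/(M\pi_i),a_i)$.
5. If $\Phi>0$, draw $s$ further independent indices with probabilities $R_i/\Phi$.
6. For each index returned in step 4 or drawn in step 5, compute $\vartheta_i=\min(1,\kappa g_i/\ell(x_i))$, with $\vartheta_i=1$ if $\ell(x_i)=0$. An item returned in step 4 with weight $W$ gives $x_i$ the weight $W\vartheta_i/(M\pi_i)$. A draw in step 5 gives it the weight $(1-\vartheta_i)\Phi/(sR_i)$.

All proofs appear in Appendix A. The results are theoretical, and we report no experiments.

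## A Missing Proofs

### A.1 Pooling

**Lemma A.1.** With probability at least $0.99$, Algorithm 1 returns the priority sample of the entire list determined by the $\xi_i$.

*Proof.* If more than $2s$ values are positive, choose $\theta>0$ with $\sum_i\min(1,f_i/\theta)=2s$. Otherwise choose $\theta>0$ below every positive value. Scaling $\ell$ does not affect the output, so assume $\theta=1$. Put
$$p_i=\min(1,f_i),\quad F_i=(f_i/\xi_i)^{1/z},\quad\bar F_i=\min(1,F_i),\quad \mathcal I=\{i:F_i\ge1\}.$$
In the first case, $|\mathcal I|$ is a sum of independent indicators with mean $2s$. By Chebyshev's inequality, $|\mathcal I|>s$ except with probability $2/s\le0.002$. In the second case, $\mathcal I$ contains every item of positive value. In both cases it then suffices that all of $\mathcal I$ be candidates.

We have $\sum_ip_i\le2s$ and $\Pr[F_i\ge u]\le p_iu^{-z}$ for $0<u\le1$. Splitting the tail integral at $u_0=K^{-1/z}$ gives
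$$\mathbb E\sum_i\bar F_i^{\,q}\le Ks\,u_0^q+2s\int_{u_0}^1qu^{q-1-z}\,du.\tag{4}$$
This is $O(sK^{1-q/z})$ for fixed $q<z$, and $O(s\log K)$ for $q=z$.

Suppose $z>1$. Let $\eta=1/(4\kappa^2)$ and $q=\min(2,(1+z)/2)$. By Markov's inequality, except with probability $0.006$,
$$\sum_i\bar F_i=O(sK^{1-1/z}),\qquad\sum_i\bar F_i^{\,q}=O(sK^{1-q/z}),\qquad|\{i:F_i\ge\eta\}|=O(s).$$
The constants here do not depend on $C$. Fix such $\xi$.

Fix an item $i$ and a table, and let $Y$ be the sum of $\bar F_j$ over the other items in the bucket of $i$. For large $C$ we have $\mathbb EY\le\sum_j\bar F_j/B\le\eta/2$. Also $\operatorname{Var}Y\le\sum_j\bar F_j^{\,q}/B$. Chebyshev's inequality gives
$$\Pr[Y>\eta]\le\delta:=\tfrac14K^{-(q-1)/z}.$$
The probability that $Y>\eta$ in at least half of the tables is at most $(4\delta)^{T/2}\le0.002/(Ks)$. For $z=1$, the same conclusion follows from (4) and Markov's inequality with $\delta=1/16$. So, except with probability $0.002$, every item has $Y\le\eta$ in a majority of the tables.

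When $Y\le\eta<1$, no term of $Y$ is truncated. Since $F_j/\kappa\le N(b_j)\le F_j$, the triangle inequality shows that the bucket sum $y$ satisfies
$$F_i/\kappa-\eta\le\ell(y)^{1/z}\le\kappa(F_i+\eta).$$
The median obeys the same bounds. Its $z$-th root is therefore at least $3/(4\kappa)$ if $i\in\mathcal I$, and less than $1/(2\kappa)$ if $F_i<\eta$. Only $O(s)$ items have $F_i\ge\eta$, so every item of $\mathcal I$ is a candidate. ∎

### A.2 Sampling distributions

**Lemma A.2.** If $z\ge2$, the vector $\mu$ of Fact 4.1 satisfies $g_i\le\kappa k^{z/2}\mu_iG$ for all $i$.

*Proof.* This is the standard sensitivity bound. By Hahn–Banach, choose $y$ with $|\langle y,\cdot\rangle|\le N$ and $\langle y,u_i\rangle=N(u_i)$. Then
$$N(u_i)^2\le k\|y\|^2=k\sum_j\mu_j\langle y,u_j\rangle^2\le k\Big(\sum_j\mu_jN(u_j)^z\Big)^{2/z}\le kG^{2/z}.$$
Finally, $g_i\le\kappa\mu_iN(u_i)^z$. ∎

**Lemma A.3.** If $1\le z<2$, there is a $4\kappa$-envelope.

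*Proof.* Take $\mu$ and $u_i$ from Fact 4.1. Apply Fact 4.3 to $y_i=\sqrt{\mu_i}\,u_i$ for $4k$ steps, starting from the safe pair $(0,-2k)$. At each step choose $i$ with probability proportional to $\max(\psi_i,0)$. The expected weight added to any fixed index in one step is at most $2$, and at the end $Q\succ2kI$. Dividing by $2k$ gives weights $t_j$, at most $4k$ of them nonzero, such that
$$\mathbb E\,t_j\le4,\qquad\Sigma:=\sum_jt_j\mu_ju_ju_j^\top\succeq I.$$

Set $\beta_{ij}=|u_i^\top\Sigma^{-1}u_j|/k\in[0,1]$ and $c_{ij}=k\beta_{ij}^{2-z}\le k$. We have
$$\sum_jkt_j\mu_j\beta_{ij}^2=\frac{u_i^\top\Sigma^{-1}u_i}{k}\le1,\qquad\sum_i\mu_i\beta_{ij}^2=\frac{u_j^\top\Sigma^{-2}u_j}{k^2}\le\frac1k.\tag{5}$$

The identity $u_i=\Sigma\Sigma^{-1}u_i$ gives $N(u_i)\le\sum_jkt_j\mu_j\beta_{ij}N(u_j)$. Apply Jensen's inequality with the weights $kt_j\mu_j\beta_{ij}^2$, which sum to at most one, omitting zero terms. This yields
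$$N(u_i)^z\le\sum_jkt_j\mu_j\beta_{ij}^{2-z}N(u_j)^z=\sum_jc_{ij}t_jN(a_j)^z\le\phi_i[g],$$
which proves (2).

By concavity and the second part of (5), $\sum_i\mu_ic_{ij}\le k\cdot k^{-(1-z/2)}=k^{z/2}$. Together with $\mathbb E\,t_j\le4$, this proves (3). ∎

The next lemma shows that $s$ sampled landmarks are almost as useful as all of them, even when $s\ll k$.

**Lemma A.4.** For any $\Lambda$-envelope, steps 2 and 3 of Algorithm 2, run with exact priority sampling, give $\mathbb E\sum_ig_i^2/\pi_i=O(\Lambda^3\rho\,G^2)$.

*Proof.* Condition on the envelope. Write $\phi_i=\phi_i[g]$, $\Gamma=\Gamma[g]$ and $\bar c=\Lambda k^{\max(1,z/2)}$. Fix $i$ with $g_i>0$, so that $\phi_i>0$. By Fact 4.2, $\hat\phi_i$ has mean $\phi_i$ and variance at most $\bar c\,\Gamma\phi_i/(s-1)$. Hence
$$\Pr[\hat\phi_i<\phi_i/2]\le\frac{4\bar c\,\Gamma}{(s-1)\phi_i}.$$
On this event, (2) and $\pi_i\ge\mu_i/2$ give $g_i/\pi_i\le2\Lambda\phi_i$. Off this event, (2) and $\pi_i\ge\mu_i\hat\phi_i/(2Z)$ give $g_i/\pi_i\le4\Lambda Z$. The factor $\phi_i$ cancels in the expectation. Averaging over the envelope and using (3),
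$$\mathbb E\frac{g_i}{\pi_i}\le4\Lambda\,\mathbb EZ+\frac{8\Lambda\bar c\;\mathbb E\Gamma}{s-1}\le\Big(4\Lambda^2k^{z/2}+\frac{8\Lambda^3k^{\max(1,z/2)}}{s-1}\Big)G=O(\Lambda^3\rho\,G).$$
Multiply by $g_i$ and sum over $i$. ∎

### A.3 Upper bounds

**Proof of Theorem 2.2.** By Lemma A.1, with probability at least $0.98$ Algorithm 2 agrees with the ideal algorithm that uses exact priority sampling. We analyze the latter. Let $\chi=\sum_ig_i^2/\pi_i$. Lemmas A.2–A.4 give $\mathbb E\chi/M=O(G^2/s)$.

Put $h_i=\min(\ell(x_i),\kappa g_i)$. Then $h_i\le\kappa g_i$ and $0\le\ell(x_i)-h_i\le\lambda R_i$. The weighted loss of the output is $X_1+X_2$, where $X_1$ comes from step 4 and $X_2$ from step 5.

Condition on $\pi$, and let $\hat G$ be the total value of the $M$ items in step 4. Then $\mathbb E\hat G^2\le G^2+\chi/M$. By Fact 4.2 and the law of total variance, $X_1$ has mean $\sum_ih_i$ and variance at most
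$$\kappa^2\Big(\frac\chi M+\frac{G^2+\chi/M}{s-1}\Big).$$
The sum $X_2$ has mean $\sum_i(\ell(x_i)-h_i)$, and it consists of $s$ independent terms in $[0,\lambda\Phi/s]$. Since $G\le\kappa L+\lambda\Phi$,
$$\mathbb E(X_1+X_2-L)^2=O\big((L+\lambda\Phi)^2/s\big).$$
For large $C$, the ideal algorithm violates (1) with probability at most $0.05$.

The output has at most $2s$ points, and the cost is $O(BT+s)$. Since $K=\Theta(\rho)$, $\rho\ge\sqrt k$ and $s=O(k^{2A})$, we have $T=O(1)$ for $z>1$. For $z=1$ we have $BT=O(s\log^2k)$. ∎

**Proof of Theorem 2.3.** For $z<2$, build the envelope and evaluate the $O(k)$ data points $x_{j_l}$. Write $\boldsymbol\ell=(\ell(x_i))_i$. Assumption 2.1 and (2) give
$$\ell(x_i)\le\kappa^2\Lambda\,\mu_i\phi_i[\boldsymbol\ell]+\kappa\Lambda\lambda\,\mu_i\phi_i[R]+\lambda R_i .$$
For $z\ge2$, Lemma A.2 gives $\ell(x_i)\le\kappa^2k^{z/2}G\mu_i+\lambda R_i$ without any evaluation.

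In both cases, $\boldsymbol\ell$ is dominated by a sum of at most three nonnegative vectors, each known up to a scalar. Their total mass $Y$ satisfies $\mathbb EY=O(\Lambda^2k^{z/2}(L+\lambda\Phi))$, by (3) in the first case. Drop the scalars, normalize the nonzero vectors to probability vectors, and let $\pi$ be their average. (If all are zero, then $L=0$.) Then $\ell(x_i)\le3Y\pi_i$.

Importance sampling with $M'=\lceil\Lambda^2k^{z/2}s\rceil$ draws from $\pi$ gives an unbiased estimate $\hat L$. Its mean squared error is at most $3L\,\mathbb EY/M'=O((L+\lambda\Phi)^2/s)$. Evaluate the drawn points and keep a priority sample of size $s$ of their weighted losses. By Fact 4.2, this adds at most $\mathbb E\hat L^2/(s-1)$ to the mean squared error. Chebyshev's inequality gives (1). The cost is $O(k+k^{z/2}/\varepsilon^2)=O(\rho/\varepsilon^2)$. ∎

### A.4 Lower bounds

**Lemma A.5.** There are absolute constants $c_0,\varepsilon_0\in(0,1)$ with the following property. Let $t\ge2$, $\varepsilon\le\varepsilon_0$ and $n=\lfloor c_0t^z/\varepsilon^2\rfloor$. Let $H\subseteq[n]$ contain each index independently with probability $t^{-z}$, and put $L_H=n+(t^z-1)|H|$. A procedure that makes at most $n/2$ adaptive membership tests estimates $L_H$ within $2\varepsilon L_H$ with probability at most $1/2$.

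*Proof.* Let $\nu=nt^{-z}$, so that $c_0/\varepsilon^2-1\le\nu\le c_0/\varepsilon^2$. Since $\mathbb EL_H\le2n$, we have $L_H\le20n$ with probability at least $0.9$. In that case a successful estimate determines $|H|$ within $40\varepsilon n/(t^z-1)\le80\varepsilon\nu$.

Given the answers, the number of untested members of $H$ is binomial with variance at least $\nu/4$. Each of its values therefore has probability $O(\nu^{-1/2})$. It lies in a prescribed interval of length $160\varepsilon\nu$ with probability $O(\varepsilon\sqrt\nu+\nu^{-1/2})$. This is at most $0.4$ if first $c_0$ and then $\varepsilon_0$ are chosen small enough. ∎

The next lemma hides $H$ in a norm so that no point of the space reveals much of it.

**Lemma A.6.** Let $t\ge2$, and let $a_1,\dots,a_n$ be unit vectors with $|\langle a_i,a_j\rangle|\le1/(2t)$ for $i\ne j$. On their span, define the norms
$$N_0(y)=\min\Big\{\|c\|_1:y=\sum_ic_ia_i\Big\},\qquad N_H(y)=\max\Big\{N_0(y),\ t\max_{i\in H}|\langle a_i,y\rangle|\Big\}.$$
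Then $N_H\le tN_0$ and $\sum_iN_H(a_i)^z=L_H$. For each $y\ne0$, at most $2t$ membership tests determine $N_H$ on a neighborhood of $y$. One test suffices if $y=a_i$.

*Proof.* The triangle inequality gives $N_0\ge\|\cdot\|_2$. Hence $N_H\le tN_0$ and $N_0(a_i)=1$. For $j\ne i$ we have $t|\langle a_j,a_i\rangle|\le1/2$, so only the index $i$ matters near $a_i$. In particular, $N_H(a_i)$ equals $t$ if $i\in H$ and $1$ otherwise.

For general $y\neq 0$, fix a representation $c$ attaining $N_0(y)$; it does not depend on $H$. At most $2t$ indices satisfy $|c_i|\ge\|c\|_1/(2t)$. Every other index satisfies
$$t|\langle a_i,y\rangle|\le t|c_i|+\tfrac12\|c\|_1<N_0(y),$$
so it does not affect the maximum near $y$. ∎

**Proof of Theorem 2.4.** We choose $t=\Theta(\rho^{1/z})$ and $n=\lfloor c_0t^z/\varepsilon^2\rfloor$ vectors in $\mathbb R^k$ as in Lemma A.6.

If $k\varepsilon^2\ge k^{z/2}$, take $t=(k\varepsilon^2)^{1/z}$. Then $n\le k$, and we use orthonormal vectors.

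Otherwise, take a prime $p\in[\sqrt k/2,\sqrt k]$, and set $h=\lceil2z+8A\rceil$ and $t=p/(2h)$. To each polynomial of degree at most $h$ over $\mathbb F_p$, associate the indicator vector of its graph in $\mathbb F_p^2$, divided by $\sqrt p$. Distinct polynomials agree in at most $h$ places, so the inner products are at most $h/p=1/(2t)$. For large $k$ there are $p^{h+1}\ge k^{h/4}\ge k^{z/2+2A}\ge n$ such vectors.

Let $D$ consist of the chosen vectors, let $V$ be their span, and let $\ell(y)=N_H(v(y))^z$ for the random $H$ of Lemma A.5. By Lemma A.6, we can simulate the algorithm and compute the weighted loss of its output with at most $2tq+q'$ tests. The same tests supply subgradients; when $v(y)=0$ we return zero. The result estimates $L_H$ within $\varepsilon L_H$ with probability at least $0.9$. By Lemma A.5, $2tq+q'>n/2=\Omega(\rho/\varepsilon^2)$. ∎

**Proof of Theorem 2.5.** (a) Take $t=\varepsilon_0\sqrt k$ and $n=\lfloor c_0k\rfloor$. Let $D$ be a Haar-random orthonormal basis $a_1,\dots,a_n$ of $\mathbb R^n$, and let $\ell=N_H^2$. Since $D^\top D=I$, the landmarks are independent of the basis.

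For a fixed unit vector $y$, put $u=\max_i|\langle a_i,y\rangle|$. Then $N_0(y)\ge1/u$, so $N_H(y)=N_0(y)$ unless $u^2>1/t$. By the spherical cap bound, the latter event has probability at most $2ne^{-n/(2t)}=e^{-\Omega(\sqrt k)}$. With probability $1-o(1)$, all landmarks are thus answered correctly by $N_0^2$, without any test. Lemma A.5 forces $q'>n/2$.

(b) Choose a constant $t\ge2$ so large that $n=\lfloor c_0t^z/\varepsilon^2\rfloor\ge4q'$. Normalized random sign vectors give $n$ vectors as in Lemma A.6 in dimension $O(\log k)$. Let $D$ consist of $J=\Omega(k/\log k)$ mutually orthogonal copies of this configuration. Write $y^{(j)}$ for the component of $y$ in the span of copy $j$. For a uniformly random $j^*$, let $\ell=N^z$, where
$$N(y)=\max\Big\{\sum_{j=1}^JN_0(y^{(j)}),\ J^{1/z}N_H(y^{(j^*)})\Big\}.$$
The total loss is $(J-1)n+JL_H\le2JL_H$, so (1) yields an estimate of $L_H$ within $2\varepsilon L_H$.

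Consider a simulator that knows $j^*$. Since $N_H\le tN_0$, it needs tests for a landmark $y$ only if $tJ^{1/z}N_0(y^{(j^*)})>\sum_jN_0(y^{(j)})$. This holds for at most $tJ^{1/z}$ values of $j^*$. The batch is independent of $j^*$, so it requires at most $2t^2qJ^{1/z-1}$ tests in expectation.

If this quantity were at most $n/40$, the entire simulation would use at most $n/2$ tests with probability at least $0.9$. It would then succeed within that budget with probability at least $0.8$, contradicting Lemma A.5. Hence $q=\Omega(J^{1-1/z}/\varepsilon^2)$. ∎

### A.5 Convex losses

**Proof of Theorem 2.6.** We may assume $k\le n$, by passing to the span of the $a_i$. We may also assume $\varepsilon^{-2}\le n$, since otherwise we return $D$. Let $\varphi\le\ell\le\kappa\varphi$ on $V$, where $\varphi$ has growth $z$. We give substitutes for Lemmas A.1 and A.3.

*Pooling.* For $0<\theta<1$, convexity and growth give
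$$\varphi(y+y')\le\theta^{1-z}\varphi(y)+(1-\theta)^{1-z}\varphi(y').$$
Taking the infimum over $\theta$ shows that $\varphi^{1/z}$ is subadditive.

In Algorithm 1, split the items into classes by the integer $e$ with $2^e\le\omega_i/\xi_i<2^{e+1}$. Give each class its own tables, evaluate $\ell$ at sums of the unscaled $y_i$, and multiply the answers by $2^e$. The function $N_e=(2^e\varphi)^{1/z}$ is even and subadditive, and
$$N_e(y_i)^z\le f_i/\xi_i\le2\kappa N_e(y_i)^z.$$
The proof of Lemma A.1 now applies with $N_e(y_i)$ in place of $N(b_i)$ and $2\kappa$ in place of $\kappa$. Except with probability $0.001$, all $\xi_i\ge1/(1000Ks)$; we abort otherwise. There are then $O(\log(Ks\max\omega/\min\omega))$ classes.

*One round of landmarks.* Let $U$ be a nonempty set of indices and $m=8k$. Draw $j_1,\dots,j_m$ independently and uniformly from $U$. Call $i\in U$ *covered* if $a_i=\sum_l\alpha_{il}a_{j_l}$ with $\sum_l\alpha_{il}^2\le1$, and use the coefficients of least norm. We claim that, for every $f\ge0$,
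$$\mathbb E|\{i\in U\text{ uncovered}\}|\le|U|/4,\qquad\mathbb E\sum_{i\text{ covered}}\sum_l\alpha_{il}^2f_{j_l}\le\|f\|_1.\tag{6}$$

To see this, draw one more index $j_0$. Let $P$ be the orthogonal projection onto the column space of the matrix with rows $a_{j_0},\dots,a_{j_m}$. Row $e$ is a combination of the other rows exactly when $P_{ee}<1$. Its least-norm coefficients are then $P_{el}/(1-P_{ee})$, with squared norm $P_{ee}/(1-P_{ee})$. So row $e$ is covered by the others exactly when $P_{ee}\le1/2$.

Since $\operatorname{tr}P\le k$, at most $2k$ rows are uncovered. For fixed $l$, the squared coefficients of row $l$ in all the covered rows sum to at most $4(P_{ll}-P_{ll}^2)\le1$. Exchangeability of the $m+1$ rows gives (6).

For covered $i$, put $\theta_{il}=(\alpha_{il}^2+1/m)/2\in[1/(2m),1]$. Then $\sum_l\theta_{il}\le1$ and $|\alpha_{il}|/\theta_{il}\le\sqrt{2/\theta_{il}}$. Convexity and growth give
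$$\varphi(a_i)\le\sum_l\theta_{il}\,\varphi\Big(\frac{\alpha_{il}}{\theta_{il}}a_{j_l}\Big)\le2^{z/2}\sum_l\theta_{il}^{1-z/2}\varphi(a_{j_l}).\tag{7}$$
Since $\theta_{il}^{1-z/2}\le(2m)^{z/2}\theta_{il}$, (6) implies
$$\mathbb E\sum_{i\text{ covered}}\sum_l\theta_{il}^{1-z/2}f_{j_l}\le(2m)^{z/2}\|f\|_1.\tag{8}$$

*The envelope.* Start with $U$ equal to all indices. Redraw the landmarks until at least half of $U$ is covered. By (6), each attempt succeeds with probability at least $1/2$, so this at most doubles expectations of nonnegative quantities. Remove the covered indices and repeat. There are at most $J=1+\log_2n$ rounds.

In a round with current set $U$, give each landmark the weight $t_l=|U|/m$, and give each covered index the mass $1/|U|$. Normalize the masses to obtain $\mu$. Their sum lies in $[1,J]$, so $1/(J|U|)\le\mu_i\le1/|U|$. Set $c_{il}=m\theta_{il}^{1-z/2}$ if $i$ and $l$ belong to the same round, and $c_{il}=0$ otherwise.

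Then $c_{il}=O(k^{\max(1,z/2)})$, and (7) gives (2) with $\Lambda=O(\log n)$. Each round contributes at most $2\|f\|_1$ to $\mathbb E\Gamma[f]$. Together with (8), this gives (3) with $\Lambda=O(\log n)$.

Now use this envelope for every $z$: skip step 1 of Algorithm 2, and follow the first case in the proof of Theorem 2.3. Lemma A.4 and both error analyses use only (2), (3) and part 1 of Assumption 2.1, so they remain valid. All list lengths and weight ratios are polynomial in $n$, which gives the stated costs. ∎

## B Validation of Assumption 2.1

**Relation to the earlier assumption.** Let $z=2$, let $(v_i)$ be any orthonormal basis of $V$, and let $y=\sum_i\alpha_iv_i$ with $\|y\|_2\le1$. Cauchy–Schwarz gives $\ell(y)\le\kappa\sum_i\ell(v_i)$, and therefore
$$\Big|\ell(y)-\sum_i\alpha_i^2\ell(v_i)\Big|\le\kappa\sum_i(\alpha_i^2+1)\ell(v_i).$$
This is the second inequality of [CKM+26, Assumption 2.1] with $\gamma=\kappa$. The instances of Theorem 2.4 thus satisfy that assumption at every data point, with $\gamma=1$. Under it, guarantee (1) cannot in general be achieved at cost $\tilde O(k+1/\varepsilon^2)$ with either kind of landmark.

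**Examples.** Suppose $\ell$ has growth $2$ on $\mathbb R^d$ and $\ell(y)\le\frac\lambda2\|y\|_2^2$. Subadditivity of $\sqrt\ell$ gives part 1 with $\kappa=2$ for every subspace $V$. This includes squared seminorms, the Huber loss of a linear predictor, and the sparse coding loss $\min_u\|y-Eu\|_2^2+\|u\|_1$ for any dictionary $E$. In the last case, Theorem 2.6 achieves (1) by solving $\sqrt k\,\varepsilon^{-2}\log^{O(1)}n$ Lasso problems.

The proofs use only that the $R_i$ are known nonnegative numbers. With $R_i=\|r(x_i)\|_2^z$, the $z$-th power of any seminorm on $\mathbb R^d$ satisfies part 1 for every $V$, with $\kappa=2^{z-1}$ and a suitable $\lambda$.

## C Conclusion

If all losses were known, loss-proportional sampling would use $O(1/\varepsilon^2)$ points. For powers of seminorms on rank-$k$ data, not knowing them multiplies the cost by $\Theta(\rho)$ with data landmarks and by $\Theta(\rho^{1-1/z})$ with synthetic landmarks. The optimal logarithmic factor at $z=1$ remains open, as does the exact cost when $1/\varepsilon$ is superpolynomial in $k$. Our guarantees concern one fixed loss that is comparable to an even convex function. Whether the losses of deep networks are close enough to such functions for pooling to help is an empirical question that we have not tested.
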